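# TOTAL CONVEXITY, NONEXPANSIVE AFFINE OPERATORS AND A CHARACTERIZATION OF FINITE DIMENSIONAL SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The negentropy satisfies sharp convexity and smoothness estimates, and its Bregman distance does not increase under substochastic affine operators. We determine the finite dimensional cones on which either property can be reproduced for every base norm. They are exactly the symmetric cones, and the answer does not change if Bregman distances are replaced by arbitrary Riemannian metrics. These facts follow from one theorem: a finite dimensional proper cone is symmetric if and only if a Euclidean norm fits between each of its base norms and each of its suitably normalized order unit norms. For a single finite dimensional convex body whose extreme points all have the same weight in some interior point, we prove that a Riemannian metric contracted by all affine self-maps exists exactly when the body is the state space of a Euclidean Jordan algebra. In this last result the condition on the weights cannot be dropped.

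2020 Mathematics Subject Classification: 52A41, 46B40, 47H09, 17C20, 53B12.

Keywords: Bregman distance, total convexity, negentropy, nonexpansive operator, monotone metric, symmetric cone, Euclidean Jordan algebra.

## 1 Introduction

Let $X$ be a real vector space of finite dimension at least two. Let $C\subset X$ be a proper cone, that is, a closed convex pointed cone with nonempty interior. We order $X$ by $C$ and $X^*$ by the dual cone $C^*$. Each $e\in\operatorname{int}C^*$ defines a *base norm* and each $x\in\operatorname{int}C$ defines an *order unit norm*:

$$\|v\|_e=\max\{\xi(v):-e\le\xi\le e\},\qquad |v|_x=\min\{s\ge0:-sx\le v\le sx\}.$$

When $C=\mathbb R^n_+$, the functional $e$ is a measure, $\|v\|_e$ is the norm of $v$ in $\mathcal L^1(e)$, and $|v|_x$ is the supremum norm of $v/x$.

The *Bregman distance* of a convex function $f$ on $\operatorname{int}C$ is $D_f(y,x)=f(y)-f(x)-f^\circ(x,y-x)$, where $f^\circ$ is the one-sided directional derivative. In their study of Bregman type algorithms, Butnariu and Resmerita [9] point out how hard it is to find totally convex functions with the additional features that applications need. Their main example, apart from powers of norms, is the negentropy $\int x\ln x\,de$. Its total convexity comes from the inequality

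$$\|y-x\|_e^2\le\Big(\tfrac23\|y\|_e+\tfrac43\|x\|_e\Big)D_f(y,x)\tag{1}$$

(see [8] and [9, Proposition 2.12]). It also satisfies the smoothness estimate

$$D_f(y,x)\le\|x\|_e\,\frac{s^2}{2(1-s)}\qquad\text{whenever } s:=|y-x|_x<1.\tag{2}$$

A second feature concerns operators. The method of [9, Subsections 5.7 and 5.8] is designed for operators which are *$D_f$-nonexpansive*:

$$D_f(Ty,Tx)\le D_f(y,x).\tag{3}$$

Call an affine operator $T:\operatorname{int}C\to\operatorname{int}C$ *$e$-admissible* if it is nonexpansive for $\|\cdot\|_e$. For the negentropy, all such operators satisfy (3).

We ask on which other cones a function with either feature exists. We also ask whether more cones become available if $D_f$ is replaced by some other distance-like function $d$ with an expansion $d(x+tv,x)=\frac12t^2G_x(v,v)+o(t^2)$, where $G_x$ is an inner product. Both questions reduce to a condition that involves neither functions nor operators. We say that an inner product $G$ on $X$ is *adapted to the pair* $(x,e)$ if

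$$\frac{\|v\|_e^2}{e(x)}\le G(v,v)\le e(x)\,|v|_x^2,\qquad\forall v\in X.\tag{4}$$

On $\mathbb R^n_+$ this expresses the fact that, over a probability space, the $\mathcal L^2$ norm lies between the $\mathcal L^1$ and $\mathcal L^\infty$ norms. Our main result is that adapted inner products exist for all pairs only if $C$ is *symmetric*, that is, the cone of squares of a Euclidean Jordan algebra. Such cones are finite products of half-lines, Lorentz cones and cones of positive semidefinite real, complex, quaternionic or $3\times3$ octonionic matrices [12].

The closest earlier work is that of Harremoës [15], [16]. He studied convex bodies with a Bregman distance contracted by all affine self-maps, related those of rank two to balls, and noted that no representation theorem was available in higher rank. Chentsov [11], Campbell [10] and Petz [19] classified invariant or contracted Riemannian metrics on simplices, orthants and sets of density matrices. There the set is given and the metric is unknown, whereas here the set is unknown.

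Known characterizations of symmetric cones assume homogeneity and self-duality (Koecher and Vinberg, see [12]), a self-scaled barrier [14], a gauge-reversing bijection [21], spectral decompositions with strong symmetry [7], or projective faces with conditions on the extreme points [2], [3], [4]. Condition (4) supplies no symmetry and no spectral decomposition. It also imposes no relation between the inner products chosen at different pairs.

The results are organized as follows. Section 2 derives (4) from each of the two features above. Theorem 3.1, the main tool, shows that (4) forces certain sets of positive functionals to have greatest elements. Section 4 constructs a Jordan product under an extra symmetry condition. Theorem 5.3 removes that condition and characterizes the symmetric cones. Corollary 5.4 restates the result as a converse to Tsirelson's theorem on correlation matrices. Theorem 6.1 treats a single convex body, assuming that its extreme points have equal weights in some interior point. Everything is finite dimensional.

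## 2 Bregman Distances and Adapted Inner Products

**2.1** We regard an inner product $G$ also as an operator $X\to X^*$, and write $G^{-1}$ for the dual inner product. The dual of a base norm is an order unit norm, and conversely. Hence $G$ is adapted to $(x,e)$ if and only if

$$G(v,v)\le e(x)\ \text{ for } -x\le v\le x,\qquad G^{-1}(\xi,\xi)\le e(x)\ \text{ for } -e\le\xi\le e.\tag{5}$$

This condition is unchanged when $(C,x,G)$ and $(C^*,e,G^{-1})$ are interchanged.

A *splitting* is a quadruple $(a,b,\psi,\omega)$ of nonzero elements $a,b\in C$ and $\psi,\omega\in C^*$ such that

$$\psi(b)=\omega(a)=0,\qquad a+b\in\operatorname{int}C,\qquad \psi+\omega\in\operatorname{int}C^*.$$

It is an *$e$-splitting* if $\psi+\omega=e$. For fixed $e$, put

$$K=\{z\in C:e(z)=1\},\qquad S=\{\chi\in C^*:\max_K\chi=1\},\qquad \lambda(x)=\min_{\chi\in S}\chi(x).$$

The function $\lambda$ is continuous and concave. It is positive on $\operatorname{int}C$ and vanishes on $\partial C$. Testing against the elements of $S$ shows that

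$$\lambda(x)q\le x,\qquad\forall x\in C,\ \forall q\in K.\tag{6}$$

Call $\chi\in S$ *active* at $x\in\operatorname{int}C$ if $\chi(x)=\lambda(x)$. If $\chi$ is active and $p$ is an extreme point of $K$ with $\chi(p)=1$, then (6) shows that

$$(\lambda(x)p,\ x-\lambda(x)p,\ \chi,\ e-\chi)\tag{7}$$

is an $e$-splitting. This is the classical construction of an affine diameter through a given point (cf. [15, Theorem 1]).

**2.2** Splittings produce equality in (4), and therefore determine some values of $G$.

**Lemma.** *Let $G$ be adapted to $(x,e)$ and let $0\le y\le x$. Then $Gx=e$ and $G(y,y)\le e(y)$. If $0\le\psi\le e$ and $\psi(x-y)=(e-\psi)(y)=0$, then $Gy=\psi$.*

**Proof:** With $y$ and $\psi$ as in the last assertion, put $v=2y-x$ and $\xi=2\psi-e$. Then $\xi(v)=e(x)$, and (5) gives

$$G^{-1}(\xi-Gv,\xi-Gv)=G^{-1}(\xi,\xi)-2\xi(v)+G(v,v)\le0.$$

Thus $Gv=\xi$. The choice $y=x$, $\psi=e$ gives $Gx=e$, and then $Gy=\psi$ follows in general. For any $0\le y\le x$, expanding $G(2y-x,2y-x)\le e(x)$ gives $G(y,y)\le e(y)$. $\square$

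**2.3** The first feature of the negentropy implies (4), without any differentiability assumption.

**Proposition.** *If a convex function on $\operatorname{int}C$ satisfies (1) and (2), then $(x,e)$ has an adapted inner product for every $x\in\operatorname{int}C$.*

**Proof:** By Alexandrov's theorem [1], for almost every $x$ there is a symmetric bilinear form $G$ with $D_f(x+tv,x)=\frac12t^2G(v,v)+o(t^2)$. Substituting this in (1) and (2) and letting $t\to0$ gives (4). These forms are locally bounded and $|v|_x$ is continuous in $x$. Limits of them therefore satisfy (4) at the remaining points. $\square$

**2.4** By a *metric* on a relatively open convex set we mean any family $\{G_x\}$ of inner products on its direction space. No regularity in $x$ is assumed. An affine operator $T$ with linear part $A$ *contracts* the metric if $G_{Tx}(Av,Av)\le G_x(v,v)$ for all $x$ and $v$. If $T$ is nonexpansive for a distance-like function $d$ as in the introduction, then it contracts the associated metric.

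**Proposition.** *Suppose that a metric on $\operatorname{int}C$ is contracted by all $e$-admissible operators. Then, after multiplying the metric by a positive constant, $G_x$ is adapted to $(x,e)$ for every $x$.*

**Proof:** Fix $z\in\operatorname{int}C$ with $e(z)=1$ and put $\gamma(t)=tG_{tz}(z,z)$ for $t>0$.

Let $0\le\psi\le e$, $\psi\ne0$. The operator $v\mapsto\psi(v)z$ is $e$-admissible, so

$$\frac{\gamma(\psi(x))}{\psi(x)}\,\psi(v)^2\le G_x(v,v).\tag{8}$$

Let $0\le y\le x$, $y\ne0$. The operator $v\mapsto\frac{e(v)}{e(y)}y+(x-y)$ is $e$-admissible and sends $e(y)z$ to $x$, so

$$G_x(y,y)\le e(y)\gamma(e(y)).\tag{9}$$

If $\psi(x)=\psi(y)=e(y)=t$, then (9) forces equality in (8) at $v=y$. A nonnegative quadratic form has its zeros in its kernel, whence $G_xy=\gamma(t)\psi$. In particular, $G_xx=\gamma(e(x))e$.

Take an $e$-splitting $(a,b,\psi,\omega)$ with $e(a)=e(b)=1$. At $x=sa+tb$ we obtain

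$$\gamma(s)\psi+\gamma(t)\omega=\gamma(s+t)(\psi+\omega),\qquad\forall s,t>0.$$

Since $\psi$ and $\omega$ are linearly independent, $\gamma$ is constant. Normalize it to be $1$. Then $G_xx=e$, $G_x(y,y)\le e(y)$ and $G_x^{-1}(\psi,\psi)\le\psi(x)$. These relations give (5) for $v=2y-x$ and $\xi=2\psi-e$. $\square$

**2.5** A *Euclidean Jordan algebra* is a finite dimensional commutative real algebra with a unit $u$ and an inner product, in which each multiplication operator $L_v$ is self-adjoint and commutes with $L_{v^2}$. We use the following facts from [12]:

- The eigenvalues $\lambda_i(v)$ are real and are the roots of $\det(\mu u-v)$, where $\det$ is a homogeneous polynomial. Their sum is $\operatorname{tr}v$.
- The cone of squares $C$ is self-dual, and its automorphisms act transitively on $\operatorname{int}C$ and on $\operatorname{int}C^*$.
- One has $\det(v+iy)\ne0$ for $v\in X$ and $y\in\operatorname{int}C$.

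The set $\{x\in C:\operatorname{tr}x=1\}$ is called the *state space*.

For complex matrices, monotonicity of the relative entropy under positive maps is due to Müller-Hermes and Reeb [18]. Formula (10) below is the second order form of Frenkel's integral formula [13]. We include a proof which covers all Euclidean Jordan algebras.

**Proposition.** *Let $C$ be the cone of squares of a Euclidean Jordan algebra, let $e=\operatorname{tr}$, and let $f(x)=\sum_i\lambda_i(x)\ln\lambda_i(x)$ on $\operatorname{int}C$. Then $f$ is smooth, has positive definite Hessian and satisfies (1) and (2). Every $e$-admissible operator is $D_f$-nonexpansive.*

**Proof:** The function $f$ is analytic, since it can be written as a contour integral around the eigenvalues. By the spectral theorem and self-duality,

$$n(w):=\sum_i\max\{-\lambda_i(w),0\}=\min\{e(y):y\in C,\ w+y\in C\}.$$

We claim that

$$f''(x)(v,v)=2\int_{\mathbb R}\frac{n(x+tv)}{|t|^3}\,dt.\tag{10}$$

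Let $\operatorname{Im}t>0$ and let $\mu$ be a root of $\det(\mu u-x-tv)$. If $\operatorname{Im}(\mu/t)\ge0$, then the imaginary part of $(\mu u-x)/t-v$ lies in $\operatorname{int}C$, which is impossible. Hence $\mu\neq0$ and $\arg t-\pi<\arg\mu<\arg t$.

It follows that the sum over the roots $\Phi(t)=\sum\mu\operatorname{Log}\mu$ is holomorphic in the upper half-plane and near $0$. It is $O(|t|\ln|t|)$ at infinity and equals $f(x+tv)$ for small real $t$. The bounds on $\arg\mu$ show that $\Phi$ extends continuously to $\mathbb R$, with $\operatorname{Im}\Phi(t)=\pi\operatorname{sgn}(t)\,n(x+tv)$ there. Integrate $(\Phi(t)-\Phi(0)-\Phi'(0)t)/t^3$ around a large upper half-disc indented at $0$. Taking imaginary parts gives (10).

Every line leaves $C$, so $f''(x)$ is positive definite. If $T$ is $e$-admissible with linear part $A$, then $A(C)\subseteq C$ and $e\circ A\le e$. The formula for $n$ as a minimum gives $n(Tw)\le n(w)$ for all $w\in X$. Hence $T$ contracts $f''$. Now (3) follows from

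$$D_f(y,x)=\int_0^1(1-t)f''(x_t)(v,v)\,dt,\qquad v=y-x,\quad x_t=x+tv.$$

Since $f''(x)(x,x)=e(x)$, Proposition 2.4 shows that $f''(x)$ itself is adapted to $(x,e)$. By (4) and Jensen's inequality,

$$D_f(y,x)\ge\|v\|_e^2\int_0^1\frac{1-t}{e(x_t)}\,dt\ge\frac{\|v\|_e^2}{2e(x_{1/3})},$$

which is (1). Finally, $x_t\ge(1-s)x$ for $s=|v|_x<1$, and translations by elements of $C$ are $e$-admissible. Thus $f''(x_t)\le f''((1-s)x)=f''(x)/(1-s)$, and (4) gives (2). $\square$

## 3 Splittings and Greatest Elements

**3.1** A positive definite matrix dominates a greatest positive semidefinite matrix supported in any prescribed subspace. We show that (4) forces the same phenomenon in an arbitrary cone.

**Theorem.** *Fix $e\in\operatorname{int}C^*$, and suppose that $(x,e)$ has an adapted inner product $G_x$ for every $x\in\operatorname{int}C$. Let $a\in\partial C\setminus\{0\}$. Then the set*

$$E_a=\{\eta\in C^*:\eta(a)=0,\ \eta\le e\}$$

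*has a greatest element $\omega_a$. There is an $e$-splitting $(a,b,\psi,\omega)$ with first entry $a$, and every such splitting has $\omega=\omega_a$.*

**Proof:** We may assume that $e(a)=1$.

*Step 1: recovering $\omega$ from a minimax problem.* Let $(a,b,\psi,\omega)$ be an $e$-splitting. Put

$$F=\{y\in K:\omega(y)=1\},\qquad m(s)=\max_{y\in F}\lambda(sa+y),\quad s>0.$$

The function $m(\cdot)$ is nondecreasing. It is positive because $b/e(b)\in F$, and at most $1$ because $\omega\in S$. Let $m_\infty$ be its limit at infinity.

By the minimax theorem on $F\times\operatorname{conv}S$, there are $y_s\in F$ and $\chi_s\in\operatorname{conv}S$ such that

$$\chi_s(sa+y)\le m(s)=\lambda(sa+y_s),\qquad\forall y\in F.\tag{11}$$

The point $x_s=sa+y_s$ is interior to $C$. Write $G_s=G_{x_s}$.

Taking $y=y_s$ in (11) shows that $\chi_s$ is a convex combination of functionals active at $x_s$. By (7) and Lemma 2.2, each of these has the form $m(s)G_sp$ with $p\in K$. The same lemma applies to $y_s$ and $\omega$. Hence, for some $q_s\in K$,

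$$\chi_s=m(s)G_sq_s,\qquad \omega=G_sy_s.\tag{12}$$

We have $\chi_s(\frac s2a+y_{s/2})\ge m(s/2)$. Comparing this with (11) at $y=y_{s/2}$ gives

$$0\le s\chi_s(a)\le2\,(m(s)-m(s/2))\longrightarrow0\qquad(s\to\infty).\tag{13}$$

By the symmetry of $G_s$,

$$\omega(q_s)=G_s(y_s,q_s)=\frac{\chi_s(y_s)}{m(s)}=1-\frac{s\chi_s(a)}{m(s)}\longrightarrow1.$$

Since $K$ is compact, the distance from $q_s$ to $F$ tends to zero. The functionals $\chi_s$ are uniformly bounded, and $\chi_s\le m(s)$ on $F$. Therefore

$$G_s(q_s,q_s)=\chi_s(q_s)/m(s)\le1+o(1).$$

As $G_s(y_s,y_s)=1$, it follows that $G_s(q_s-y_s,q_s-y_s)\to0$.

By (6) and Lemma 2.2, $G_s(z,z)\le1/m(s)$ for all $z\in K$. The Cauchy–Schwarz inequality now shows that $G_s(q_s-y_s,z)\to0$ uniformly on $K$. In view of (12),

$$\lim_{s\to\infty}\chi_s=m_\infty\,\omega.\tag{14}$$

*Step 2: uniqueness.* Let $(a,b',\psi',\omega')$ be another $e$-splitting, with corresponding objects $F'$, $m'$ and $y_s'$. Let $y'\in F'$ be a cluster point of $y'_s$ as $s\to\infty$. Since $m'(s)\le\chi_s(sa+y_s')$, relations (13) and (14) give

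$$m'_\infty\le m_\infty\,\omega(y')\le m_\infty.$$

Interchanging the two splittings gives $m_\infty=m'_\infty$. Hence $\omega(y')=1$, that is, $y'\in F\cap F'$.

If some $\eta\in S$ vanished at both $a$ and $y'$, then $m'(s)\le\eta(y_s')$ would imply $m'_\infty=0$. So $x=a+y'$ is interior to $C$. Lemma 2.2 gives $\omega=G_xy'=\omega'$.

*Step 3: existence and maximality.* The cone $N=\{\eta\in C^*:\eta(a)=0\}$ is nonzero. Fix $z\in\operatorname{int}C$ and let $\omega$ maximize $\eta(z)$ over $E_a$. The constraint $\eta\le e$ is strictly satisfied by $0\in N$. Hence there is a Lagrange multiplier $b\in C$ with

$$(e-\omega)(b)=0,\qquad \eta(z)+(e-\eta)(b)\le\omega(z)\quad\forall\eta\in N.$$

Since $N$ is a cone, $\eta(b)\ge\eta(z)>0$ for all nonzero $\eta\in N$. Thus $b\neq0$ and $a+b\in\operatorname{int}C$, so $(a,b,e-\omega,\omega)$ is an $e$-splitting.

By Step 2, $\omega$ does not depend on $z$. Consequently $\eta(z)\le\omega(z)$ for all $\eta\in E_a$ and all $z\in\operatorname{int}C$. $\square$

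**3.2** Interchanging $C$ and $C^*$, as allowed by (5), gives the following statement.

**Corollary.** *Fix $x\in\operatorname{int}C$, and suppose that $(x,e)$ has an adapted inner product for every $e\in\operatorname{int}C^*$. Let $\psi\in\partial C^*\setminus\{0\}$. Then $\{y\in C:\psi(y)=0,\ y\le x\}$ has a greatest element $b$, and $(x-b,b,\psi,\omega)$ is a splitting for some $\omega$.*

## 4 Construction of the Jordan Product

**4.1** In this section $e$ is fixed and the hypothesis of Theorem 3.1 holds. Let $P$ be the set of extreme points of $K$. For $p\in P$, put $\varphi_p=e-\omega_p$. Then $\varphi_p\in S$ and $\varphi_p(p)=1$. We use the following condition, which will be verified in Sections 5 and 6.

**Assumption 1.** *$\varphi_p(q)=\varphi_q(p)$ for all $p,q\in P$.*

If $\sum t_ip_i=0$ with $p_i\in P$, then $\sum t_i\varphi_{p_i}(q)=\varphi_q(\sum t_ip_i)=0$ for all $q\in P$. Hence $\langle p,q\rangle=\varphi_p(q)$ extends to a symmetric bilinear form on $X$. This way of obtaining a form is standard (see [4], [5]).

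**Proposition.** *Under Assumption 1, $\langle\cdot,\cdot\rangle$ is an inner product. Let $u$ be defined by $\langle u,\cdot\rangle=e$, and call an orthonormal subset of $P$ with sum $u$ a frame. Then every $v\in X$ lies in the span of a frame.*

**Proof:** Call $p\in P$ an *eigenvector* of $x\in\operatorname{int}C$, with eigenvalue $\mu=\varphi_p(x)$, if $\mu p\le x$. In that case $G_xp=\varphi_p/\mu$, by Lemma 2.2. If $p$ and $q$ are eigenvectors with eigenvalues $\mu\ne\nu$, the symmetry of $G_x$ gives $\langle p,q\rangle/\mu=\langle p,q\rangle/\nu$. Hence $\langle p,q\rangle=0$.

Applying Theorem 3.1 to (7) shows that each $x\in\operatorname{int}C$ has an eigenvector with eigenvalue $\lambda(x)$. In particular,

$$\lambda(x)=\min_{p\in P}\langle p,x\rangle.\tag{15}$$

Fix $x\in\operatorname{int}C$. Suppose that $p_1,\dots,p_j$ are mutually orthogonal eigenvectors of an interior point $x_j\in x+\operatorname{span}\{p_1,\dots,p_j\}$. We start with $j=0$ and $x_0=x$. Put $w=p_1+\dots+p_j$.

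Suppose that $w\in\partial C$, and choose $\eta\in S$ with $\eta(w)=0$. For $s>\eta(x_j)$, put $x_{j+1}=x_j+sw$. Each $p_i$ is an eigenvector of $x_{j+1}$ with eigenvalue greater than $s$, whereas $\lambda(x_{j+1})\le\eta(x_j)<s$. So $x_{j+1}$ has an eigenvector $p_{j+1}$ orthogonal to all the previous ones.

The $p_i$ are linearly independent, so this process stops with $w\in\operatorname{int}C$. Each $p_i$ is then an eigenvector of $w$ with eigenvalue $1$, and

$$e=G_ww=\sum_i\varphi_{p_i}=\langle w,\cdot\rangle.\tag{16}$$

If $\mu_i$ are the eigenvalues at $x_j$, then $G_{x_j}(\sum\mu_ip_i)=e=G_{x_j}x_j$. Thus $x_j$, and hence $x$, lies in the span of the $p_i$.

The form is nondegenerate. Indeed, if $v\ne0$ were in its kernel, then by (15) the function $\lambda$ would be a positive constant on $(x+\mathbb Rv)\cap\operatorname{int}C$. This is impossible, since that line meets $\partial C$.

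By (16), $w=u$ independently of $x$, so every interior point lies in the span of a frame. For any $v\in X$, the point $v+Mu$ is interior for large $M$. Hence $v=\sum\lambda_ip_i$ for a frame, and $\langle v,v\rangle=\sum\lambda_i^2$. $\square$

**4.2** The formula for the product below, and its extension by symmetry, follow Alfsen and Shultz [2], [3, Chapter 9]. Their axioms provide that certain projections preserve extreme rays. Here that property has to be proved, and this is done in Step 3.

**Proposition.** *Under Assumption 1, $X$ is a Euclidean Jordan algebra with cone of squares $C$ and trace $e$.*

**Proof:** We have $\langle p,q\rangle\ge0$ on $P\times P$. Hence an expansion $\sum\lambda_ip_i$ in a frame belongs to $C$ exactly when all $\lambda_i\ge0$. An element of $P$ lying in the span of a frame is therefore a member of that frame. Also $P=\{p\in K:\langle p,p\rangle=1\}$, so $P$ is compact.

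*Step 1: if $p$ maximizes $\langle v,\cdot\rangle$ on $P$, then $v$ lies in the span of a frame containing $p$.* The point $p$ is the only maximizer of $\langle v+p,\cdot\rangle$ on $P$. Expand $v+p=\sum\lambda_ip_i$ with $\lambda_1$ largest. For $q\in P$, the numbers $\langle p_i,q\rangle$ are nonnegative and sum to $1$. So $p_1$ is a maximizer, and $p_1=p$.

*Step 2.* Let $X_p$ be the span of $\{q\in P:q\perp p\}$, and let $\Pi_p$ be the orthogonal projection onto it. We show that each $v\in X_p$ equals $\sum_{i\ge2}\lambda_ip_i$ for a frame with $p_1=p$.

If $q\in P$ and $q\perp p$, then Step 1 applied to $-q$ puts $p$ and $q$ in one frame. Thus $0\le q\le u-p$. Consequently $v\le M(u-p)$ for some $M$. Then $p$ maximizes $\langle v-M(u-p),\cdot\rangle$ on $P$, and Step 1 gives the claim.

*Step 3: for $q\in P$, the vector $\Pi_pq$ is a nonnegative multiple of an element of $P$.* Put $w=u-p$, and consider the quadratic form

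$$\Delta(v)=\langle w,v\rangle^2-\langle\Pi_pv,\Pi_pv\rangle.$$

For $q\in P$, Step 2 gives $\Pi_pq=\sum_{i\ge2}\nu_ip_i$ with $\nu_i=\langle q,p_i\rangle\ge0$. Then $\Delta(q)=\sum_{i\ne j}\nu_i\nu_j$. It suffices to show that $\Delta$ vanishes on $P$.

Let $q$ maximize $\Delta$ on $P$, and suppose that $\Delta(q)>0$. The vector $b=\langle w,q\rangle w-\Pi_pq$ has nonnegative coefficients in the frame just used. Thus

$$b\in C,\qquad \langle b,p\rangle=0,\qquad\langle b,q\rangle=\Delta(q).$$

Since $\Delta(h)\ge-\langle h,h\rangle$, for every $z\in P$ we have

$$0\ge\Delta(z)-\Delta(q)\ge2\langle b,z-q\rangle-\langle z-q,z-q\rangle=2\langle b+q,z-q\rangle.$$

By Step 1, $b=\sum\beta_iq_i$ for a frame with $q_1=q$. Here all $\beta_i\ge0$ and $\beta_1=\Delta(q)>0$. So $\langle b,p\rangle=0$ forces $q\perp p$. But then $\Pi_pq=q$ and $\Delta(q)=0$, a contradiction.

*Step 4: the product.* Define the self-adjoint operators

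$$L_pv=\tfrac12\big(v+\langle p,v\rangle p-\Pi_pv\big),\qquad p\in P.$$

Let $p\ne q$ in $P$ and put $\beta=1-\langle p,q\rangle>0$. By Step 3, $\Pi_pq=\beta p'$ and $\Pi_qp=\beta q'$, where $p',q'\in P$, $p'\perp p$ and $q'\perp q$.

Since $\langle p+p',q\rangle=1$ and $p+p'\le u$, the point $q$ maximizes $\langle p+p',\cdot\rangle$ on $P$. Expand $p+p'$ in a frame containing $q$. The coefficient of $q$ is $1$. The other coefficients are nonnegative, and both their sum and the sum of their squares equal $1$. Thus $p+p'=q+q''$ with $q''\in P$ and $q''\perp q$.

From $\beta\langle q',q''\rangle=\langle p,q''\rangle=\beta$ we get $q''=q'$. Therefore

$$2L_pq=p+q-\beta(p+p')=p+q-\beta(q+q')=2L_qp.$$

As in Subsection 4.1, this symmetry allows us to extend $p\circ q=L_pq$ to a commutative bilinear product on $X$. Its multiplication operators are self-adjoint. In a frame, $p_i\circ p_j=\delta_{ij}p_i$. Hence $u$ is a unit, $(\sum\lambda_ip_i)^2=\sum\lambda_i^2p_i$, and $C$ is the set of squares.

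To see that $L_v$ commutes with $L_{v^2}$, it suffices to show that $L_p$ and $L_q$ commute when $p\perp q$. In that case $p\in X_q$ and $q\in X_p$, so only $\Pi_p$ and $\Pi_q$ need attention. Let $z\in P$ and $z\perp q$. Then $\Pi_pz$ is a multiple of an element of $P$, and $\langle\Pi_pz,q\rangle=\langle z,q\rangle=0$. Thus the self-adjoint operator $\Pi_p$ leaves $X_q$ invariant and commutes with $\Pi_q$.

The primitive idempotents are the elements of $P$, so $e$ is the trace. $\square$

## 5 A Characterization of Symmetric Cones

**5.1** We say that $C$ has *property (H)* if every pair in $\operatorname{int}C\times\operatorname{int}C^*$ has an adapted inner product. We deduce Assumption 1 from (H) by induction on the dimension. The first ingredient is that (H) passes to exposed faces.

**Lemma.** *Suppose that $C$ has property (H), $\eta\in C^*$, and $F=C\cap\ker\eta$ has dimension at least two. Then $F$ has property (H) in its span $Z$.*

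**Proof:** Take interior points $x$ of $F$ and $e_0$ of $F^*\subset Z^*$, a linear projection $R:X\to Z$, and $\theta\in(0,1)$. For $-e_0\le\xi\le e_0$, the functional $(e_0+\theta\xi)\circ R$ is positive on $F\setminus\{0\}$. By compactness, there is $L>0$ such that $(e_0+\theta\xi)\circ R+L\eta$ is positive on $C\setminus\{0\}$ for all these $\xi$.

Hence $e=e_0\circ R+L\eta$ is interior to $C^*$, and $\|v\|_e\ge\theta\|v\|_{e_0}$ on $Z$. Put $x'=x+\varepsilon z$ with $z\in\operatorname{int}C$ and $\varepsilon>0$. An inner product adapted to $(x',e)$ satisfies

$$\theta^2\|v\|_{e_0}^2/e(x')\le G(v,v)\le e(x')|v|_x^2,\qquad\forall v\in Z.$$

Let $\varepsilon\to0$ and then $\theta\to1$, passing to convergent subsequences of the forms restricted to $Z$. $\square$

**5.2** The second ingredient deals with two extreme rays that lie in no common proper face.

**Proposition.** *Suppose that $C$ has property (H), that $p$ and $q$ span extreme rays, and that $p+q\in\operatorname{int}C$. Then $C$ is linearly isomorphic to a Lorentz cone*

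$$\{(\alpha,\beta,y)\in\mathbb R_+^2\times Y:\ Q(y)\le\alpha\beta\},$$

*where $Q$ is a positive definite quadratic form on a space $Y$, possibly of dimension zero.*

**Proof:** We may assume that $\dim X\ge3$ and that $p,q$ belong to a base $K$.

*Step 1: the boundary near $p$ and $q$.* Let $\psi\in C^*\setminus\{0\}$ vanish at $q$. Apply Corollary 3.2 to $x=p+q$. The greatest element $b$ satisfies $b\ge q$, so $0\le x-b\le p$ and $x-b$ is a multiple of $p$. Since $\psi(x-b)=\psi(p)>0$, we get $b=q$. Hence $(p,q,\psi,\omega)$ is a splitting for some $\omega$.

Each element of $C\cap\ker\psi$ has a positive multiple below $x$, and therefore below $q$. So

$$C\cap\ker\psi=\mathbb R_+q.\tag{17}$$

Choose a relatively open neighborhood $U$ of $q$ in $K$ with $p+U\subset\operatorname{int}C$. As $q$ is extreme, it lies outside the compact set $\operatorname{conv}(K\setminus U)$. So any boundary point $z$ of $K$ close to $q$ is a convex combination of extreme points in which some $q'\in U$ has positive weight. A nonzero element of $C^*$ vanishing at $z$ also vanishes at $q'$. By (17) for the pair $p,q'$, we have $z=q'$.

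Thus all boundary points of $K$ near $q$ are extreme, and the same is true near $p$. By Alexandrov's theorem we may move $p$ and $q$ slightly so that the boundary is twice differentiable at both.

*Step 2: a family of sections.* Take a splitting $(p,q,\psi,\omega)$ with $\psi(p)=\omega(q)=1$. Put $Y=\ker\psi\cap\ker\omega$, with any Euclidean norm $|\cdot|$, and

$$B_t=\{y\in Y:\ tp+t^{-1}q+y\in C\},\qquad t>0.$$

These sets are compact convex neighborhoods of $0$ in $Y$, and

$$c^{-1}B_t\subseteq B_{ct}\subseteq cB_t,\qquad\forall c\ge1.\tag{18}$$

The section $C\cap\{\psi=1\}$ is the epigraph of $\rho(y)=\inf\{\beta:p+\beta q+y\in C\}$. Twice differentiability of the boundary is projectively invariant. Hence, for a nonnegative quadratic form $Q$,

$$\rho(y)=Q(y)+o(|y|^2),\qquad B_t=\{y:\ t^2\rho(y/t)\le1\}.\tag{19}$$

So the sets $B_t$ with $t\ge1$ contain a common ball about $0$. The same argument at $q$ covers $t\le1$.

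*Step 3: an invariant.* Define $M(s,t)=\min\{M>0:B_s\subseteq-MB_t\}$. We claim that

$$M(cs,ct)=M(s,t),\qquad\forall c>0.\tag{20}$$

Fix $s,t$ and put $M=M(s,t)$. There is $y\in B_s$ on the boundary of $-MB_t$. Let $\eta\in Y^*$ support $-MB_t$ at $y$, with $\eta(y)=1$. Extend it to $X$ by $\eta(p)=\eta(q)=0$. The functions

$$H_\pm(\alpha,\beta)=\max\{\pm\eta(z):z\in Y,\ \alpha p+\beta q+z\in C\}$$

are positive, concave and positively homogeneous on the open quadrant. Put

$$(\alpha_+,\beta_+)=(s,1/s),\qquad(\alpha_-,\beta_-)=(Mt,M/t),\qquad a_\pm=\alpha_\pm p+\beta_\pm q\pm y.$$

Then $a_\pm\in C$ and $H_\pm(\alpha_\pm,\beta_\pm)=1$.

Let $(\sigma_\pm,\tau_\pm)$ be any supergradients of $H_\pm$ at these points. By homogeneity, the functionals $\ell_\pm=\sigma_\pm\psi+\tau_\pm\omega\mp\eta$ belong to $C^*$, and $\ell_\pm(a_\pm)=0$. In particular, $\sigma_\pm,\tau_\pm\ge0$ and $\sigma_\pm\alpha_\pm+\tau_\pm\beta_\pm=1$. We show that

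$$\sigma_+\alpha_+=\sigma_-\alpha_-.\tag{21}$$

This is immediate if both $\sigma_\pm$ vanish or both $\tau_\pm$ vanish. Otherwise, the points

$$x=a_++a_-=(\alpha_++\alpha_-)p+(\beta_++\beta_-)q,$$

$$e=\ell_++\ell_-=(\sigma_++\sigma_-)\psi+(\tau_++\tau_-)\omega$$

are interior to their cones. For $G$ adapted to $(x,e)$, Lemma 2.2 gives

$$Ga_+=\ell_-,\qquad G\big((\alpha_++\alpha_-)p\big)=(\sigma_++\sigma_-)\psi.$$

The symmetry of $G$ yields $(\alpha_++\alpha_-)\sigma_-=(\sigma_++\sigma_-)\alpha_+$, which is (21). It follows that $\tau_+\beta_+=\tau_-\beta_-$ as well.

These equalities hold for all choices of supergradients. Hence the supergradients are unique, and $H_\pm$ is differentiable at $(\alpha_\pm,\beta_\pm)$. They also show that

$$r(c)=\frac{H_+(c\alpha_+,\beta_+/c)}{H_-(c\alpha_-,\beta_-/c)}$$

satisfies $r(1)=1$ and $r'(1)=0$.

Comparing support functions gives $M(cs,ct)\ge M(s,t)\,r(c)$, with equality at $c=1$. Thus $c\mapsto M(cs,ct)$ has derivative zero at $c=1$ whenever that derivative exists. This holds for all $s,t$, and the function is locally Lipschitz by (18). Hence it is constant, which proves (20).

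*Step 4: conclusion.* Since all $B_t$ contain a common ball, $M(1,t)$ is bounded in $t$. By (20), so is $M(t,1)=M(1,1/t)$. Hence the sets $B_t$ are uniformly bounded.

By (19), $Q$ is positive definite, and $B_t$ converges to the ellipsoid $E=\{Q\le1\}$ as $t\to\infty$. Letting $c\to\infty$ in (20) gives $M(s,t)=1$, so $B_s\subseteq-B_t$ for all $s,t$. Letting each of $s$ and $t$ tend to infinity in turn, we obtain $B_t=E$ for all $t$. The description of $C$ follows by homogeneity and closure. $\square$

**5.3** We can now prove the main result.

**Theorem.** *For a proper cone $C$ in a space of finite dimension at least two, the following conditions are equivalent:*

(i) *The cone $C$ is symmetric;*

(ii) *For every $e\in\operatorname{int}C^*$, some convex function on $\operatorname{int}C$ satisfies (1) and (2);*

(iii) *For every $e\in\operatorname{int}C^*$, there is a twice differentiable function $f$ on $\operatorname{int}C$, with positive definite Hessian, for which all $e$-admissible operators are $D_f$-nonexpansive;*

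(iv) *For every $e\in\operatorname{int}C^*$, some metric on $\operatorname{int}C$ is contracted by all $e$-admissible operators;*

(v) *For every $x\in\operatorname{int}C$ and every $e\in\operatorname{int}C^*$, some inner product satisfies (4).*

**Proof:** If (i) holds, an automorphism of $C$ carries any $e$ to the trace. So (ii) and (iii) follow from Proposition 2.5. Taylor's formula gives (iii) $\Rightarrow$ (iv). Propositions 2.3 and 2.4 give (ii) $\Rightarrow$ (v) and (iv) $\Rightarrow$ (v).

For (v) $\Rightarrow$ (i), by Proposition 4.2 it suffices to show that (H) implies Assumption 1 for every $e$. We use induction on $\dim X$. Let $p\ne q$ be extreme points of $K$.

*Case 1: $p+q\in\operatorname{int}C$.* This is always so in dimension two. By Proposition 5.2, $K$ is an ellipsoid. Identify it affinely with a Euclidean unit ball. The splitting formed by $p$ and its antipode, together with Theorem 3.1, gives $\varphi_p(z)=\frac12(1+p\cdot z)$ on $K$. Hence $\varphi_p(q)=\varphi_q(p)$.

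*Case 2: $p+q\in\partial C$.* Then $p$ and $q$ lie in a proper exposed face $F=C\cap\ker\eta$, whose span $Z$ has dimension at least two. By Lemma 5.1, $F$ has property (H).

Take an $e$-splitting $(p,b,\varphi_p,\omega_p)$. By Corollary 3.2, there is a greatest element $y$ of $F$ below $p+b$. It dominates a positive multiple of every element of $F$, so it is interior to $F$ in $Z$. Also $y\ge p$, and $y\ne p$ because $p$ spans an extreme ray. From $0\le y-p\le b$ we get $\varphi_p(y-p)=0$. Therefore

$$(p,\ y-p,\ \varphi_p|_Z,\ \omega_p|_Z)$$

is an $e|_Z$-splitting of $F$.

By Theorem 3.1 applied to $F$, the restriction $\varphi_p|_Z$ is the functional associated with $p$ in that cone. The same holds for $q$. The induction hypothesis gives $\varphi_p(q)=\varphi_q(p)$. $\square$

**5.4** Condition (v) can be tested on finite matrices. A *correlation matrix of $C$* is a finite matrix $(\xi_i(v_j))$, where

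$$-e\le\xi_i\le e,\qquad -x\le v_j\le x,\qquad e(x)=1$$

for some interior points $x$ and $e$. In probabilistic terms, $\xi_i$ is a two-outcome test and $v_j$ describes a division of the state $x$ into two parts.

Tsirelson [20] proved that the correlation matrices of two-outcome measurements on two separated quantum systems are exactly the matrices $(\langle a_i,b_j\rangle)$, with $a_i,b_j$ in the unit ball of a Hilbert space. The effect of the local state space on correlations is studied in [6] and [17]. The next result recovers the type of the cone from its correlations.

**Corollary.** *A finite dimensional proper cone is symmetric if and only if each of its correlation matrices has the form $(\langle a_i,b_j\rangle)$, with $a_i,b_j$ in the unit ball of a Hilbert space.*

**Proof:** If $G$ is adapted to $(x,e)$, take $a_i=G^{-1}\xi_i$ and $b_j=v_j$ in the space $(X,G)$, and use (5).

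Conversely, fix $x,e$ with $e(x)=1$ and finite spanning families $\xi_i$, $v_j$ in the two order intervals. Take a representation of their matrix, and project the $b_j$ onto the span of the $a_i$. Every linear relation among the $v_j$ then holds among the $b_j$. So $b_j=Bv_j$ for a linear operator $B$.

The form $G(v,v)=\|Bv\|^2$ satisfies $G(v_j,v_j)\le1$ and $\xi_i(v)^2\le G(v,v)$. Let the families increase to dense subsets of the intervals. Any limit of the resulting forms satisfies (4). The restriction $e(x)=1$ is removed by scaling, and Theorem 5.3 applies. $\square$

## 6 Convex Bodies with Contracted Metrics

**6.1** Theorem 5.3 uses all base norms at once. We now fix $e$, so that only the convex body $K$ is given. Every finite dimensional compact convex set with more than one point arises in this way.

Call $K$ *balanced* if there are $c\in\operatorname{ri}K$ and $\lambda_0\in(0,1)$ such that $c-\lambda_0p\in\partial C$ for every extreme point $p$. Equivalently, $c$ divides all chords through it that start at extreme points in the same ratio. Centrally symmetric bodies are balanced. So are bodies whose affine automorphisms act transitively on the extreme points, with $c$ the centroid. The state space of a Euclidean Jordan algebra of rank $r$ is balanced, with $c=u/r$ and $\lambda_0=1/r$.

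**Theorem.** *If $K$ is balanced, then the following conditions are equivalent:*

(i) *The set $K$ is affinely isomorphic to the state space of a Euclidean Jordan algebra;*

(ii) *Some convex function on $\operatorname{int}C$ satisfies (1) and (2);*

(iii) *There is a twice differentiable function $f$ on $\operatorname{ri}K$, with positive definite Hessian, for which all affine self-maps of $\operatorname{ri}K$ are $D_f$-nonexpansive;*

(iv) *Some metric on $\operatorname{ri}K$ is contracted by all affine self-maps of $\operatorname{ri}K$;*

(v) *The pair $(x,e)$ has an adapted inner product for every $x\in\operatorname{int}C$.*

**Proof:** An affine self-map of $\operatorname{ri}K$ extends to a linear $e$-admissible operator. So Proposition 2.5 shows that (i) implies (ii) and (iii). As before, (ii) $\Rightarrow$ (v) and (iii) $\Rightarrow$ (iv).

By convexity, $\lambda_0z\le c$ for all $z\in K$, so $\lambda(c)\ge\lambda_0$. For each extreme point $p$, choose $\chi_p\in S$ vanishing at $c-\lambda_0p$. Then $\lambda_0\le\chi_p(c)=\lambda_0\chi_p(p)$, which forces $\chi_p(p)=1$. Hence

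$$(\lambda_0p,\ c-\lambda_0p,\ \chi_p,\ e-\chi_p)\tag{22}$$

is an $e$-splitting. Since $e-\chi_p\in S$, we also have $1-\lambda_0\ge\lambda_0$.

(v) $\Rightarrow$ (i): By (22), Theorem 3.1 and Lemma 2.2, $\varphi_p=\chi_p=\lambda_0G_cp$. Assumption 1 follows from the symmetry of $G_c$, and Proposition 4.2 applies.

(iv) $\Rightarrow$ (i): Let $g$ be the metric. Fix an $e$-splitting $(a_0,b_0,\psi_0,\omega_0)$ with $a_0,b_0\in K$, and put

$$h(t)=g_{ta_0+(1-t)b_0}(a_0-b_0,a_0-b_0),\qquad\gamma(t)=t(1-t)h(t),\qquad 0<t<1.$$

Let $0\le\psi\le e$ be nonconstant on $K$. The map $z\mapsto\psi(z)a_0+(1-\psi(z))b_0$ gives

$$h(\psi(x))\,\psi(v)^2\le g_x(v,v),\qquad\forall v\in\ker e.\tag{23}$$

Let $x=ta+(1-t)b\in\operatorname{ri}K$, with $a,b\in K$ and $0<t<1$. The map $z\mapsto\psi_0(z)a+\omega_0(z)b$ gives

$$g_x(a-b,a-b)\le h(t).\tag{24}$$

If $\psi(a)=1$ and $\psi(b)=0$, then equality holds in (23) at $v=a-b$. So $g_x(a-b,\cdot)=h(t)\psi$ on $\ker e$, that is,

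$$g_x(a-x,z-x)=\gamma(t)\big(\psi(z)/t-1\big),\qquad\forall z\in K.\tag{25}$$

Applying (25) to (22) shows that $\chi_p(q)=\chi_q(p)$ for all extreme points $p,q$.

*Case 1: $\lambda_0=1/2$.* Then $K$ is symmetric about $c$. If $c+v$ is a boundary point, some $\psi$ as above has $\psi(c+v)=1$ and $\psi(c-v)=0$. By (23) and (24), $4g_c(v,v)=h(1/2)$. Thus $K$ is an ellipsoid, which is the state space of a Euclidean Jordan algebra of rank two.

*Case 2: $\lambda_0<1/2$.* Choose extreme points $p,q$ with $\chi_p(q)=0$, so that $\chi_q(p)=0$ too. Let $x=\alpha p+\beta q+\delta c$, where $\alpha,\beta,\delta>0$ have sum $1$. Put $s=\chi_p(x)$ and $t=\chi_q(x)$. The vector

$$x-sp=\beta q+\delta(c-\lambda_0p)$$

belongs to $C\cap\ker\chi_p$. So (25) applies with $a=p$, and likewise with $a=q$. It gives

$$\gamma(s)=-g_x(p-x,q-x)=\gamma(t).$$

The pairs $(s,t)$ fill the open triangle with vertices $(1,0)$, $(0,1)$ and $(\lambda_0,\lambda_0)$. Hence $\gamma$ is locally constant on $(0,1)$, and therefore constant. Scale $g$ so that $\gamma=1$.

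For $x\in\operatorname{ri}K$ and $v\in X$, define

$$G_x(v,v)=g_x(v_0,v_0)+e(v)^2,\qquad v_0=v-e(v)x.$$

If $-x\le v\le x$ and $v\ne\pm x$, then $v=ta-(1-t)b$ for a decomposition of $x$ as in (24). Here $v_0=2t(1-t)(a-b)$, so

$$G_x(v,v)\le4t(1-t)+(2t-1)^2=1.$$

Next let $\xi=2\psi-e$ with $0\le\psi\le e$, and put $t=\psi(x)$. Then $\xi(v)=2\psi(v_0)+(2t-1)e(v)$ for every $v\in X$. By (23), $\psi(v_0)^2\le t(1-t)g_x(v_0,v_0)$, and this is trivially true when $\psi$ is constant on $K$. The Cauchy–Schwarz inequality gives $\xi(v)^2\le G_x(v,v)$.

So $G_x$ is adapted to $(x,e)$, and $G_x/s$ is adapted to $(sx,e)$ for all $s>0$. Thus (v) holds, and hence (i). $\square$

**6.2** Conditions (iii) and (iv) of Theorem 6.1 do not imply (i) if $K$ is not assumed to be balanced. Let $K$ be a Reuleaux triangle, so that $K-K$ is a disc. The linear part of any affine self-map of $K$ sends this disc into itself. Hence every such map is $D_f$-nonexpansive when $f$ is the square of the Euclidean norm. However, the only planar state spaces of Euclidean Jordan algebras are triangles and ellipses. The example also shows that the rank two statement in [15] requires an additional hypothesis.

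By Theorem 5.3, no such exception exists when (4) is required for all $e$. We do not know whether (4) for one fixed $e$ and all $x$ already forces $C$ to be symmetric when $K$ is not assumed to be balanced.
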